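\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{definition}{Definition}

\newcommand{\RPD}{\textsf{\textbf{RPD}}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\PH}{\mathcal{P}(\HH)}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\MAD}{\mathsf{MAD}}
\newcommand{\med}{\mathsf{med}}
\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
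\newcommand{\st}{\,\colon\,}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\asto}{\xrightarrow[n\to\infty]{\text{a.s.}}}

\title{Projection depth for functional data:\\ An elementary proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bo\v{c}inec, Nagy and Yeon proved that their regularized projection depth on a separable Hilbert space is strongly consistent, uniformly over bounded sets that satisfy an equicontinuity condition. We give a short, self-contained proof of this theorem. It rests on two textbook facts: (i) the strong law of large numbers for indicator variables, and (ii) the existence of a weakly convergent subsequence in any sequence of unit vectors. No theory of weak convergence of measures is used. The proof also shows that (iii) the boundedness assumption can be deleted, and it leads to (iv) consistency uniformly over the whole space for elliptically symmetric distributions.
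\end{abstract}

\bigskip
\noindent\textbf{Keywords:} functional data analysis; projection depth; uniform consistency; median absolute deviation

\medskip
\noindent\textbf{MSC 2020:} 62G20; 62R10; 60F15

\section{Introduction}

A statistical depth ranks the points of a space from central to outlying with respect to a probability distribution. In practice the ranking is computed from a sample, and many points are ranked at once. One therefore needs the sample depth to approach the population depth uniformly.

For the projection depth in $\R^d$, \citet{Zuo2003} obtained this from the uniform convergence of the location and scale of one-dimensional projections. For functional data, uniform consistency is known, for example, for the $h$-depth \citep{WN25} and, on totally bounded sets, for the regularized halfspace depth \citep{YDL25}. \citet{GYK26} give a dimension-free rate for the spatial depth.

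The projection depth is built from the Stahel--Donoho outlyingness. For a random element $X\sim P_X$ of a Hilbert space $\HH$, the outlyingness of $x\in\HH$ along $v$ is
\begin{equation}\label{eq:out}
 O_v(x;P_X)=\frac{\abs{\inner{x,v}-\med[\inner{X,v}]}}{\MAD[\inner{X,v}]},
\end{equation}
with $\med$ the median and $\MAD$ the median absolute deviation.\footnote{The numbers $c$ with $\pr(Z\le c)\ge 1/2$ and $\pr(Z\ge c)\ge1/2$ form a compact interval. Its midpoint is $\med[Z]$, and $\MAD[Z]=\med[\abs{Z-\med[Z]}]$. For empirical distributions these are the usual sample median and sample MAD.} In infinite dimension, the supremum of \eqref{eq:out} over all directions can be infinite at almost every point \citep{CC14}. The \emph{regularized projection depth} (\RPD{}) of \citet{BNY25} avoids this by discarding the directions with small MAD.

The main asymptotic result of \citet[Theorem~7]{BNY25} is the uniform strong consistency of the sample \RPD{}. Their proof, the only one known to us, starts from the uniform convergence of projected empirical measures in the Prohorov metric, quoted from \citet[Lemma~6.1 and Theorem~6.1]{BBTW11}. It combines this with the continuity of the median functional \citep[Theorem~3.6]{HR09}, the compactness and metrizability of the weak topology on the unit ball, and the weak continuity of the sample and population medians and MADs. The error in the maximal outlyingness is then split into two terms, one of which is estimated only for bounded $x$.

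Two observations shorten this route. First, a median lies below $t$ as soon as a strict majority of the mass does, and \emph{a strict majority is already carried by finitely many balls}. It is therefore enough to count the observations in one fixed set and to check finitely many inequalities at the centers. This treats the median and the MAD alike, and replaces the quoted results on convergence of measures. Second, unlike $O_v$, the quantity $(1+O_v)^{-1}$ is Lipschitz in the median and the MAD \emph{with a constant independent of $x$}. A single inequality, applied in both directions, then finishes the proof.

Several ingredients come from earlier work. Testing uniform convergence along a weakly convergent sequence of directions is taken from \citet[Lemma~12]{BNY25}, who follow \citet[Theorem~6.2]{BBTW11}. The nesting of the sample and population direction sets is from \citet[Lemma~14]{BNY25}. Applying the strong law to a countable test family is the device of \citet{Var58}. Exhausting an open set by finite unions of balls is also classical \citep[Section~2]{Bil99}, and our Lemma~\ref{lem:median} can be seen as a direct version, for medians, of the extended continuous mapping theorem. None of these results is invoked in our proofs.

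\subsection*{Contributions and structure of the paper}

Section~\ref{sec:def} recalls the \RPD{}. Section~\ref{sec:cons} states the consistency theorem, with the boundedness assumption removed. Section~\ref{sec:cond} recovers its two companions \citep[Theorems~8 and~9]{BNY25} and extends the second from balls to all of $\HH$. The entire proof of the consistency theorem is Appendix~\ref{app:main}. The companion results are proved in Appendix~\ref{app:cond}.

\subsection*{Notations}

Throughout, $\HH$ is a real separable Hilbert space with unit sphere $\Sph$ and open balls $B(z,r)$, and $\PH$ is the set of its Borel probability measures. We write $v_n\weakto v$ if $\inner{y,v_n}\to\inner{y,v}$ for each $y\in\HH$. Every sequence in $\Sph$ has a subsequence that converges in this sense, and the limit has norm at most one. For $Y\sim Q\in\PH$, a Borel function $f\colon\HH\to\R$ and $v\in\HH$, put
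\[
 \med_Q[f]=\med[f(Y)],\qquad m_Q(v)=\med[\inner{Y,v}],\qquad s_Q(v)=\MAD[\inner{Y,v}].
\]
The functions $m_Q$ and $s_Q$ are positively homogeneous. For $Q=P_X$ we call them $m$ and $s$. The distribution $P_X$ has \emph{contiguous support} if $\inner{X,v}$ has connected support for every $v\in\Sph$, and hence for every $v\in\HH$. Almost sure (a.s.) convergence means convergence at every point of an event of probability one.

\section{Regularized projection depth}\label{sec:def}

\begin{definition}[\citealp{BNY25}]
Let $Q\in\PH$ and $\beta>0$. The regularized direction set of $Q$ and the \RPD{} of $x\in\HH$ are
\[
 \VV_\beta(Q)=\set{v\in\Sph\st s_Q(v)\ge\beta},\qquad
 D_\beta(x;Q)=\Bigl(1+\sup_{v\in\VV_\beta(Q)}O_v(x;Q)\Bigr)^{-1}.
\]
\end{definition}

We set $\sup\emptyset=0$, so that the depth is always defined. For the distribution of $X$ we abbreviate
\[
 \VV_t=\VV_t(P_X),\qquad \Gamma_x(t)=\sup_{v\in\VV_t}O_v(x;P_X),\qquad t>0.
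\]
The maximal outlyingness $\Gamma_x$ is non-increasing. It is also finite: if $\pr(\norm{X}\le R)>1/2$, then $\abs{m}\le R$ on $\Sph$, and so
\begin{equation}\label{eq:finite}
 \Gamma_x(t)\le(\norm{x}+R)/t.
\end{equation}

\section{Theoretical properties}

\subsection{Consistency of the sample \RPD{}}\label{sec:cons}

Let $X_1,X_2,\dots$ be independent copies of $X$, and let $\widehat P_n$ be the empirical distribution of the first $n$ of them. The sample \RPD{} is $D_\beta(\cdot\,;\widehat P_n)$.

\begin{theorem}[Consistency of \RPD{}]\label{thm:main}
Let $P_X\in\PH$ have contiguous support, let $\beta>0$ satisfy $\VV_\beta\ne\emptyset$, and let $\FF\subseteq\HH$ be any set. Assume that
\begin{equation}\label{eq:condG}
 \lim_{t\to\beta}\,\sup_{x\in\FF}\abs{\Gamma_x(t)-\Gamma_x(\beta)}=0,
\end{equation}
or only that
\begin{equation}\label{eq:condD}
 \lim_{t\to\beta}\,\sup_{x\in\FF}\abs{D_t(x;P_X)-D_\beta(x;P_X)}=0.
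\end{equation}
Then
\[
 \sup_{x\in\FF}\abs{D_\beta(x;\widehat P_n)-D_\beta(x;P_X)}\asto0.
\]
\end{theorem}

Theorem~7 of \citet{BNY25} is the case of a bounded set $\FF$ satisfying \eqref{eq:condG}. The identity
\begin{equation}\label{eq:identity}
 \abs{D_t(x;P_X)-D_u(x;P_X)}=\frac{\abs{\Gamma_x(t)-\Gamma_x(u)}}{(1+\Gamma_x(t))(1+\Gamma_x(u))},\qquad t,u>0,
\end{equation}
shows that \eqref{eq:condG} implies \eqref{eq:condD}. By \eqref{eq:finite}, the two conditions are equivalent when $\FF$ is bounded.

\begin{remark}
\citet{BNY25} read \eqref{eq:condG} as including that $\VV_t\neq\emptyset$ for some $t>\beta$. Our proof shows that then, a.s., $\VV_\beta(\widehat P_n)\supseteq\VV_t$ for all large $n$. In their setting the convention for $\sup\emptyset$ therefore plays no role.
\end{remark}

\subsection{Verifying the continuity condition}\label{sec:cond}

For a single point, only continuity from the right needs to be assumed. This is Theorem~8 of \citet{BNY25}. We include their argument, in brief, to show that it needs nothing beyond Appendix~\ref{app:main}.

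\begin{theorem}[Pointwise consistency]\label{thm:point}
Let $P_X$ and $\beta$ be as in Theorem~\ref{thm:main}, and let $x\in\HH$ satisfy
\begin{equation}\label{eq:condP}
 \Gamma_x(\beta)=\sup\set{O_v(x;P_X)\st v\in\Sph,\ s(v)>\beta}.
\end{equation}
Then \eqref{eq:condG} holds for $\FF=\{x\}$, and so $D_\beta(x;\widehat P_n)\to D_\beta(x;P_X)$ a.s.
\end{theorem}

We call $X$ \emph{elliptically symmetric} with location $\mu\in\HH$ and scatter operator $\Sigma$ if, for some function $\varphi$,
\begin{equation}\label{eq:ell}
 \mathbb{E}\exp(i\inner{X-\mu,v})=\varphi(\inner{\Sigma v,v})\qquad\text{for all }v\in\HH.
\end{equation}
For such distributions, \citet[Theorem~9]{BNY25} proved uniform consistency on balls by estimating Hausdorff distances between direction sets. A multiplicative bound on $\Gamma_x$ is quicker to obtain and covers the whole space.

\begin{theorem}[Consistency on the whole space]\label{thm:ell}
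Let $X$ satisfy \eqref{eq:ell}, with $\Sigma$ self-adjoint, positive definite, compact, and scaled so that $s(v)=\norm{\Sigma^{1/2}v}$. If $\dim\HH=1$, assume also that $P_X$ has contiguous support.\footnote{Contiguous support is automatic in higher dimension. In dimension one it cannot simply be omitted: if $X$ is uniform on $\{-1,1\}$, the sample MAD is zero for every odd $n$.} Let $\sigma_1$ be the largest eigenvalue of $\Sigma$, and let $0<\beta<\sqrt{\sigma_1}$. Then \eqref{eq:condD} holds for $\FF=\HH$. Consequently, \eqref{eq:condG} holds for every bounded $\FF$, and
\[
 \sup_{x\in\HH}\abs{D_\beta(x;\widehat P_n)-D_\beta(x;P_X)}\asto0.
\]
\end{theorem}

\section{Conclusion}

The consistency of the \RPD{} follows from the convergence of countably many relative frequencies, and the rest of the argument is deterministic. In particular, one null set serves all admissible $\beta$ and $\FF$. The same proof applies to stationary ergodic observations, with Birkhoff's theorem in place of the strong law.

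\appendix

\section{Proofs for Section~\ref{sec:cons}}\label{app:main}

Fix a countable dense subset of $\HH$. Call an open ball \emph{basic} if its center is in this subset and its radius is rational, and let $\UU$ be the countable family of finite unions of basic balls. The first two lemmas concern non-random measures $Q_n\in\PH$ such that
\begin{equation}\label{eq:freq}
 Q_n(U)\to P_X(U)\qquad\text{for every }U\in\UU.
\end{equation}

\begin{lemma}\label{lem:median}
Assume \eqref{eq:freq}. If $1$-Lipschitz functions $f_n\colon\HH\to\R$ converge pointwise to $f$, and $f(X)$ has connected support, then $\med_{Q_n}[f_n]\to\med[f(X)]$.
\end{lemma}

\begin{proof}
Let $t>c=\med[f(X)]$. Then $P_X(f<t)>1/2$. Otherwise $\{f\le c\}$ and $\{f\ge t\}$ would each carry half of the mass, and $(c,t)$ would be a gap in the support of $f(X)$.

As $f$ is continuous, the basic balls $B(z,r)$ with $f(z)+r<t$ cover $\{f<t\}$. Hence finitely many of them have a union $U$ with $P_X(U)>1/2$. For large $n$, we have $Q_n(U)>1/2$, and $f_n(z)+r<t$ for each of these finitely many balls. The latter gives $f_n<t$ on $U$, so $\med_{Q_n}[f_n]<t$. Thus $\limsup_n\med_{Q_n}[f_n]\le c$. The same argument for $-f_n$ gives $\liminf_n\med_{Q_n}[f_n]\ge c$.
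\end{proof}

For $P,Q\in\PH$, define
\[
 \Delta(P,Q)=\sup_{v\in\Sph}\,\max\set{\abs{m_P(v)-m_Q(v)},\ \abs{s_P(v)-s_Q(v)}}.
\]

\begin{lemma}\label{lem:uniform}
Assume \eqref{eq:freq}, and let $P_X$ have contiguous support. Then
\begin{equation}\label{eq:moving}
 m_{Q_n}(v_n)\to m(v)\quad\text{and}\quad s_{Q_n}(v_n)\to s(v)\qquad\text{whenever }v_n\in\Sph,\ v_n\weakto v.
\end{equation}
Moreover, $\Delta(Q_n,P_X)\to0$.
\end{lemma}

\begin{proof}
The support of $\inner{X,v}$ is connected. So is that of $\abs{\inner{X,v}-m(v)}$, which is the closure of a continuous image of it. To get \eqref{eq:moving}, apply Lemma~\ref{lem:median} first to $f_n=\inner{\cdot,v_n}$ and then to $f_n=\abs{\inner{\cdot,v_n}-m_{Q_n}(v_n)}$.

Suppose that $\Delta(Q_n,P_X)>\varepsilon>0$ along a subsequence. Choose $v_n\in\Sph$ at which the maximum in the definition of $\Delta$ exceeds $\varepsilon$, and pass to a further subsequence with $v_n\weakto v$. Now \eqref{eq:moving} applies both to this subsequence of $Q_n$ and to the constant sequence $P_X$. Hence $m_{Q_n}(v_n)-m(v_n)\to0$ and $s_{Q_n}(v_n)-s(v_n)\to0$, a contradiction.
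\end{proof}

The last lemma holds for arbitrary $P,Q\in\PH$.

\begin{lemma}\label{lem:compare}
If $\delta=\Delta(P,Q)<t$, then $D_{t-\delta}(x;P)\le D_t(x;Q)+\delta/t$ for all $x\in\HH$.
\end{lemma}

\begin{proof}
If $\VV_t(Q)$ is empty, then $D_t(x;Q)=1$ and the claim is trivial. Otherwise take $v\in\VV_t(Q)$, and note that $v\in\VV_{t-\delta}(P)$. Let $a,b$ be the numerator and denominator of $O_v(x;Q)$ in \eqref{eq:out}, and $a',b'$ those of $O_v(x;P)$. Since $\abs{a-a'}\le\delta$, $\abs{b-b'}\le\delta$ and $b\ge t$,
\[
 D_{t-\delta}(x;P)\le\frac{b'}{a'+b'}
 =\frac{b}{a+b}+\frac{b'(a-a')+a'(b'-b)}{(a'+b')(a+b)}
 \le\frac{1}{1+O_v(x;Q)}+\frac{\delta}{t}.
\]
Take the infimum over $v\in\VV_t(Q)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Because $\UU$ is countable, the strong law of large numbers gives an event of probability one on which $Q_n=\widehat P_n$ satisfies \eqref{eq:freq}. On this event, $\delta_n=\Delta(\widehat P_n,P_X)\to0$ by Lemma~\ref{lem:uniform}. Once $\delta_n<\beta$, use Lemma~\ref{lem:compare} with $(P,Q,t)$ equal to $(P_X,\widehat P_n,\beta)$ and to $(\widehat P_n,P_X,\beta+\delta_n)$. For all $x\in\HH$, this gives
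\[
 D_{\beta-\delta_n}(x;P_X)-\frac{\delta_n}{\beta}\ \le\ D_\beta(x;\widehat P_n)\ \le\ D_{\beta+\delta_n}(x;P_X)+\frac{\delta_n}{\beta}.
\]
Either hypothesis of the theorem yields \eqref{eq:condD}, so both bounds tend to $D_\beta(x;P_X)$ uniformly in $x\in\FF$.
\end{proof}

\section{Proofs for Section~\ref{sec:cond}}\label{app:cond}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:point}}]
As $t\downarrow\beta$, the sets $\VV_t$ increase to $\set{v\in\Sph\st s(v)>\beta}$. Thus \eqref{eq:condP} says that $\Gamma_x$ is right continuous at $\beta$.

For $0<t_k\uparrow\beta$, choose $v_k\in\VV_{t_k}$ with $O_{v_k}(x;P_X)\ge\Gamma_x(t_k)-1/k$, and pass to a subsequence with $v_k\weakto v$. By \eqref{eq:moving} for the constant sequence $P_X$, we have $m(v_k)\to m(v)$ and $s(v_k)\to s(v)\ge\beta$. Hence $0<\norm{v}\le1$ and $v/\norm{v}\in\VV_\beta$. By monotonicity and homogeneity,
\[
 \Gamma_x(\beta)\le\lim_{k\to\infty}\Gamma_x(t_k)\le\lim_{k\to\infty}O_{v_k}(x;P_X)=O_{v/\norm{v}}(x;P_X)\le\Gamma_x(\beta).
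\]
So $\Gamma_x$ is also left continuous at $\beta$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ell}}]
We first check that $P_X$ has contiguous support when $\dim\HH\ge2$. Given $v\in\Sph$, choose $e_2$ so that $e_1=v/s(v)$ and $e_2$ are orthonormal for the inner product $\inner{\Sigma\,\cdot,\cdot}$. By \eqref{eq:ell}, the law of $(\inner{X-\mu,e_1},\inner{X-\mu,e_2})$ is rotation invariant. Its support is a union of circles centered at the origin, so it projects onto an interval of the first axis. The closure of this interval is the support of $\inner{X-\mu,e_1}$. Hence $\inner{X,v}$ has connected support.

By symmetry, $m(v)=\inner{\mu,v}$. Let $0<t<u<\sqrt{\sigma_1}$, and define $h>0$ by $1+h^2=(\sigma_1-t^2)/(\sigma_1-u^2)$. Given $v\in\VV_t$, take a unit eigenvector $\phi$ for $\sigma_1$ with $\inner{v,\phi}\ge0$, and put $w=v+h\phi$. Then $\norm{w}^2\ge1+h^2$. The self-adjoint operator $\sigma_1I-\Sigma$ annihilates $\phi$, so its quadratic form takes the same value at $w$ and at $v$. Therefore
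\[
 \sigma_1\norm{w}^2-s(w)^2=\sigma_1-s(v)^2\le\sigma_1-t^2\le(\sigma_1-u^2)\norm{w}^2,
\]
which means that $w/\norm{w}\in\VV_u$. Also $\phi\in\VV_u$, and $s$ is a norm. For every $x\in\HH$, writing $v=w-h\phi$ gives
\[
 \abs{\inner{x-\mu,v}}\le\Gamma_x(u)\bigl(s(w)+h\,s(\phi)\bigr)\le\Gamma_x(u)\bigl(s(v)+2h\sqrt{\sigma_1}\bigr).
\]
Divide by $s(v)\ge t$ and take the supremum over $v\in\VV_t$. This yields $0\le\Gamma_x(t)-\Gamma_x(u)\le(2h\sqrt{\sigma_1}/t)\,\Gamma_x(u)$, and then by \eqref{eq:identity},
\[
 \sup_{x\in\HH}\abs{D_t(x;P_X)-D_u(x;P_X)}\le\frac{2h\sqrt{\sigma_1}}{t}=\frac{2\sqrt{\sigma_1}}{t}\sqrt{\frac{u^2-t^2}{\sigma_1-u^2}}.
\]
Setting one of $t,u$ equal to $\beta$ and letting the other tend to $\beta$ proves \eqref{eq:condD} for $\FF=\HH$. Since $\phi\in\VV_\beta$, Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
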